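# On the Exact Representation of Convex Piecewise Quadratic Functions by Input-Convex Neural Networks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The optimal value function of linear model predictive control (MPC) is convex and piecewise quadratic (PWQ). A neural network (NN) that replaces it in a controller should be able to match it exactly, and it should be convex for all weights so that the online problem stays convex. We give a topology with both properties. Every convex PWQ function of $n$ variables with a polyhedral domain partition is represented exactly by an input-convex NN (ICNN) with at most $n+1$ hidden layers. It consists of Huber neurons, neurons with an elementary two-channel activation, and one maxout neuron. Its size has an explicit bound that is exponential in $n$ and independent of the coefficients of the function. We also prove two converse results for $n\ge2$. ICNNs with maxout neurons and arbitrary scalar activations cannot represent all such functions, whatever their size. If the two-channel activation is added and the scalar activations are piecewise smooth, some of these functions require $n$ nested neurons other than maxout, which our construction matches.

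**INDEX TERMS** Approximate dynamic programming, convex optimization, input-convex neural networks, predictive control.

## I. INTRODUCTION

In model predictive control (MPC) of linear systems with quadratic costs and polyhedral constraints, the optimal value function (OVF) is convex and piecewise quadratic (PWQ) [1]. Approximate dynamic programming replaces the OVF by a neural network (NN) and computes the input from a problem with horizon one [2], [3]. This places two demands on the NN. Its topology should admit an exact representation of the OVF. It should also be convex for all weights, since training rarely finds the exact ones and the online problem must be solved regardless.

The first demand is well understood. Teichrib and Schulze Darup [4] showed that maxout and relu NNs with quadratic inputs represent every continuous PWQ function with a polyhedral partition of a bounded domain. Hu and Xu [5] showed that three hidden layers with powers of the relu suffice for continuous piecewise polynomials with polyhedral partitions, also on $\mathbb R^n$. Both constructions subtract neurons, so their topologies do not guarantee convexity.

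The second demand is met by input-convex NNs (ICNNs) [6], which follow the composition rules of disciplined convex programming [7]. They represent all convex piecewise affine (PWA) functions [8], and variants with quadratic or conic terms have been designed for curved functions [2], [9]. The limitations of ICNNs shown in [10], [11], [12] concern the size or depth needed for PWA functions. For the convex PWQ topology of [2], it is pointed out in [4] that the representable functions are unknown. We are not aware of any feed-forward topology that is known to meet both demands.

We provide such a topology and explain why the usual ones fall short.

1. Every convex PWQ function of $n$ variables with a polyhedral partition is an ICNN of depth at most $n+1$ (Theorem 5). The only non-standard element is a two-channel activation, which we call the arc activation. The domain may be unbounded, and we assume neither differentiability nor strong convexity.
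2. For $n\ge2$, there is a convex PWQ function that no ICNN with maxout neurons and scalar activations represents, even if each neuron may use its own arbitrary activation (Theorem 7). For piecewise smooth activations, the same is true of an OVF of the double integrator (Proposition 11).
3. With maxout, arc, and piecewise smooth scalar activations, $n$ nested neurons other than maxout are necessary in general (Theorem 10). Hence, with these activations, guaranteed convexity forces the depth to grow linearly in $n$, whereas it is constant in [5] and in the maxout NN of [4].

Section II collects the background. Section III reduces the representation to a covering problem for polyhedra and solves that problem. Section IV contains the main results, Section V treats an example, and Section VI concludes.

### A. NOTATION

We write $\|\cdot\|$ for the Euclidean norm, $a_+:=\max\{a,0\}$, and $\mathbf 1$ for the vector of ones. The directional derivative of $f$ at $\bar x$ is $f'(\bar x;\cdot)$. Polyhedra are closed and convex, and they may be unbounded or lower-dimensional.

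## II. PRELIMINARIES AND BACKGROUND

We consider convex functions $\varphi:\Omega\to\mathbb R$ on a polyhedron $\Omega=\bigcup_{i=1}^s\mathcal R^{(i)}\subseteq\mathbb R^n$ with

$$\varphi(x)=\varphi^{(i)}(x):=x^\top Q^{(i)}x+l^{(i)}x+c^{(i)}\quad\text{for all }x\in\mathcal R^{(i)}.\tag{1}$$

Each region $\mathcal R^{(i)}$ is a polyhedron with non-empty interior, described by $d^{(i)}\ge1$ inequalities. By convexity, the symmetric matrices $Q^{(i)}$ are positive semidefinite.

### A. INPUT-CONVEX NEURAL NETWORKS

An ICNN is a finite sequence of neurons $g(f_1(x),\dots,f_p(x))$. The activation $g:\mathbb R^p\to\mathbb R$ may depend on the neuron. It is convex, and it is nondecreasing in each of its $p$ channels. Each preactivation $f_j$, and also the output $\Phi$, is an affine function of $x$ plus a nonnegative combination of earlier neurons. Thus $\Phi$ is convex for all admissible weights.

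The *depth* is the largest number of neurons on a path. The *curved depth* is the largest number of neurons on a path that are not maxout neurons $\max\{f_1,\dots,f_p\}$. A relu counts as a maxout neuron.

An activation is *scalar* if $p=1$. A scalar activation is *piecewise smooth* if, for every $t$, it is twice continuously differentiable on $[t-\eta,t]$ and on $[t,t+\eta]$ for some $\eta>0$. An example is the one-sided Huber function

$$\operatorname{hub}_\tau(a):=\max_{0\le t\le\tau}\,(2ta-t^2),\qquad\tau\in[0,\infty].\tag{2}$$

It equals $a_+^2$ for $a\le\tau$ and $2\tau a-\tau^2$ otherwise. We further use the *arc activation*

$$\operatorname{arc}_\tau(a,b):=\max_{0\le t\le\tau}\frac{a+tb}{\sqrt{1+t^2}},\qquad\tau\in[0,\infty),\tag{3}$$

which is the support function of an arc of the unit circle. Its closed form is

$$\operatorname{arc}_\tau(a,b)=\begin{cases}\sqrt{a^2+b^2}&\text{if }a>0\text{ and }0\le b\le\tau a,\\ \max\Big\{a,\dfrac{a+\tau b}{\sqrt{1+\tau^2}}\Big\}&\text{otherwise.}\end{cases}\tag{4}$$

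Both activations are maxima of affine functions with nonnegative slopes, so they are convex and nondecreasing. The number $\tau$ is a parameter of the neuron. Related activations, namely projections onto cones, were proposed in [13] for NNs without a convexity requirement.

### B. REPRESENTATION OF CONVEX PWQ FUNCTIONS

A convex PWQ function is in general not the maximum of its local functions, because $\varphi^{(i)}$ may exceed $\varphi$ outside $\mathcal R^{(i)}$. In [4], this is repaired by adding a convex PWA function and subtracting it again. We instead continue each local function beyond its region by its tangent planes. This leads to the function

$$H_{\mathcal S}(v):=\sup_{y\in\mathcal S}\,(2v^\top y-\|y\|^2)=\|v\|^2-\operatorname{dist}(v,\mathcal S)^2,\tag{5}$$

introduced by Asplund [14]. It is finite and convex for every non-empty set $\mathcal S$, and

$$H_{\mathcal S\cup\mathcal S'}=\max\{H_{\mathcal S},H_{\mathcal S'}\}.\tag{6}$$

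### C. MODEL PREDICTIVE CONTROL

Linear MPC solves

$$\begin{aligned}V_N(x):=\min\ &x(N)^\top Px(N)+\sum_{k=0}^{N-1}\ell(x(k),u(k))\\ \text{s.t. }&x(0)=x,\quad x(k+1)=Ax(k)+Bu(k),\\ &(x(k),u(k))\in\mathcal X\times\mathcal U\ \ (k<N),\quad x(N)\in\mathcal T.\end{aligned}\tag{7}$$

Here $\ell(x,u):=x^\top Qx+u^\top Ru$, the sets $\mathcal X,\mathcal U,\mathcal T$ are polyhedra, $P,Q\succeq0$, and $R\succ0$. If the feasible set $\mathcal F_N$ has non-empty interior, $V_N$ is a convex function of the form (1) on $\mathcal F_N$ [1]. With an NN $\Phi$ in place of $V_{N-1}$, the input is computed from

$$\min_{u\in\mathcal U}\ \ell(x,u)+\Phi(Ax+Bu)\quad\text{s.t.}\quad Ax+Bu\in\mathcal F_{N-1}.\tag{8}$$

## III. CONVEX PWQ FUNCTIONS WITH POLYHEDRAL PARTITION

We first express $\varphi$ through the functions (5) and identify sets $\mathcal S$ for which $H_{\mathcal S}$ is a small ICNN. We then show that every polyhedron is a finite union of such sets.

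### A. REDUCTION TO A COVERING PROBLEM

**Lemma 1:** Let $\varphi$ be as in (1), and let $Q^{(i)}=L^{(i)\top}L^{(i)}$ with $L^{(i)}$ of full row rank. Then, for all $x\in\Omega$,

$$\varphi(x)=\max_{1\le i\le s}\big\{l^{(i)}x+c^{(i)}+H_{L^{(i)}\mathcal R^{(i)}}(L^{(i)}x)\big\},\tag{9}$$

where the last term is zero if $Q^{(i)}=0$.

*Proof:* The tangent plane of $\varphi^{(i)}$ at $z$ is

$$x\mapsto l^{(i)}x+c^{(i)}+2z^\top Q^{(i)}x-z^\top Q^{(i)}z.$$

Its supremum over $z\in\mathcal R^{(i)}$ is the $i$-th term of (9). For $z$ in the interior of $\mathcal R^{(i)}$, this plane lies below $\varphi$ on $\Omega$ by convexity. By continuity in $z$, it does so for all $z\in\mathcal R^{(i)}$. Hence no term exceeds $\varphi(x)$. If $x\in\mathcal R^{(i)}$, the choice $z=x$ gives equality. ■

We keep $n$ fixed and work in Euclidean affine spaces of dimension $k\le n$. A *tree cell* in such a space consists of an origin $o$, an orthonormal basis $e_1,\dots,e_k$, parents $p(j)\in\{0,\dots,j-1\}$, and numbers $\varepsilon_j\in[0,\infty]$ with

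$$\varepsilon_j\le\frac1{2n}\quad\text{whenever }p(j)\ne0.\tag{10}$$

With $z_0:=1$, it defines for each $\lambda\ge1$ the polyhedron

$$\mathcal C(\lambda):=\Big\{o+\sum_{j=1}^kz_je_j\ \Big|\ 0\le z_j\le\lambda\varepsilon_jz_{p(j)}\text{ for all }j\Big\}.$$

The next lemma uses the margin between $\mathcal C(1)$ and $\mathcal C(4)$ to round the cell. The rounded set is a box in polyspherical coordinates [15].

**Lemma 2:** For every tree cell in $\mathbb R^k$, there is a set $\mathcal S$ with $\mathcal C(1)\subseteq\mathcal S\subseteq\mathcal C(4)$ such that $H_{\mathcal S}$ is an ICNN with $k$ neurons of the types (2) and (3).

*Proof:* Put $\tau_j:=2\varepsilon_j$. Given real numbers $t_j\in[0,\tau_j]$, build a vector $z$ in steps $j=1,\dots,k$. If $p(j)=0$, set $z_j:=t_j$. Otherwise, let $\rho$ be the current value of $z_{p(j)}$ and set

$$(z_{p(j)},z_j):=\rho\,(1,t_j)\big/\sqrt{1+t_j^2}.\tag{11}$$

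Let $\mathcal S$ consist of all resulting points $o+\sum_jz_je_j$.

Directly after step $j$, we have $z_j\le2\varepsilon_jz_{p(j)}$. Later steps do not increase $z_j$. By (10), they divide $z_{p(j)}$ by at most $(1+n^{-2})^{n/2}\le2$ in total. Hence $\mathcal S\subseteq\mathcal C(4)$.

Conversely, take a point of $\mathcal C(1)$ and undo the steps in the order $j=k,\dots,1$. Undoing (11) replaces $z_{p(j)}$ by $(z_{p(j)}^2+z_j^2)^{1/2}$. When $j$ is reached, its current coordinate is the norm of the original coordinates of $j$ and its descendants. By (10), each descendant has an original coordinate of at most $1/(2n)$ times that of $j$. Thus $z_j$ has at most doubled, while $z_{p(j)}$ has not decreased. The current values therefore satisfy $z_j=t_jz_{p(j)}$ for some $t_j\in[0,\tau_j]$. Hence $\mathcal C(1)\subseteq\mathcal S$.

Since (11) preserves the norm, we obtain with $a_j:=e_j^\top(v-o)$

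$$H_{\mathcal S}(v)=2v^\top o-\|o\|^2+\sup_{t_1,\dots,t_k}\Big(2\sum_{j=1}^ka_jz_j-\sum_{p(j)=0}t_j^2\Big).$$

We eliminate $t_k,\dots,t_1$ in this order. If $p(j)=0$, then $t_j$ occurs only in $2a_jt_j-t_j^2$, which contributes the summand $\operatorname{hub}_{\tau_j}(a_j)$. If $p(j)\neq0$, then $t_j$ occurs only in

$$2\rho\,(a_{p(j)}+t_ja_j)\big/\sqrt{1+t_j^2},$$

where $\rho\ge0$ depends only on $t_1,\dots,t_{j-1}$. Maximizing over $t_j$ thus removes step $j$ and replaces $a_{p(j)}$ by $\operatorname{arc}_{\tau_j}(a_{p(j)},a_j)$. Each elimination uses one neuron whose channels are affine functions of $v$ or earlier neurons. ■

### B. EXISTENCE OF A COVER

By (6) and Lemma 2, it suffices to cover a polyhedron $\mathcal P$ by cells $\mathcal C(1)$ whose enlargements $\mathcal C(4)$ stay inside $\mathcal P$. Related decompositions are cells with bounded slopes [16] and dissections into orthoschemes [17]. We need a margin and an explicit count, and we give a direct argument.

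A *$d$-cap* of $\mathcal P$ consists of a hyperplane $\mathcal E$ with a unit normal $\nu$, a polyhedron $\mathcal B\subseteq\mathcal E$ described within $\mathcal E$ by at most $d$ inequalities, and a height $h$ such that

$$\{x+t\nu\mid x\in\mathcal B,\ 0\le t\le h(x)\}\subseteq\mathcal P.\tag{12}$$

The height is either identically $\infty$, or it is affine, 1-Lipschitz, and nonnegative on $\mathcal B$. Replacing $h$ by $\delta h$ in (12) gives the *$\delta$-part* of the cap.

**Proposition 3:** Let $\mathcal P\subseteq\mathbb R^k$, $k\ge1$, be described by at most $d\ge1$ inequalities, and let $0<\delta\le1/2$. Then $\mathcal P$ is covered by the $\delta$-parts of at most $9d^2/\delta^2$ of its $d$-caps.

*Proof:* The empty set needs no caps, and $\mathbb R^k$ needs two of infinite height. Otherwise, write $\mathcal P=\{\sigma_m\ge0\text{ for all }m\}$ with at most $d$ affine functions $\sigma_m$ that have unit gradients $\nu_m$. Put $\mathcal J_i:=\{j\mid\nu_j^\top\nu_i<0\}$. We use three kinds of caps.

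(a) If $\mathcal J_i=\emptyset$, take $\mathcal E=\{\sigma_i=0\}$, $\nu=\nu_i$, $\mathcal B=\mathcal P\cap\mathcal E$, and $h=\infty$.

(b) For $j\in\mathcal J_i$, take $\mathcal E=\{\sigma_i=0\}$, $\nu=\nu_i$, and $h=\sigma_j$. Define $\mathcal B$ by $\sigma_m\ge\sigma_j$ for $m\in\mathcal J_i\setminus\{j\}$ and $\sigma_m\ge0$ for all other $m$.

(c) For $j\in\mathcal J_i$ and each integer multiple $\alpha\in[0,1/\delta]$ of $\delta/4$, take $\mathcal E=\{\sigma_j=\alpha\sigma_i\}$ with either normal, and $h=\sigma_i/2$. Define $\mathcal B$ by $\sigma_m\ge\sigma_i/2$ for all $m$.

In each case, every $\sigma_m$ is nonnegative on $\mathcal B$. Moreover, it either does not decrease along $\nu$ or is at least $h$ on $\mathcal B$. Since $\sigma_m$ is 1-Lipschitz, (12) holds. The number of caps is at most $d^2+2d^2(4/\delta^2+1)\le9d^2/\delta^2$.

Now let $y\in\mathcal P$, and choose $i$ such that $\rho:=\sigma_i(y)$ is minimal. Then $x:=y-\rho\nu_i$ lies in $\mathcal P$. If $\mathcal J_i=\emptyset$, cap (a) covers $y$. Otherwise, choose $j\in\mathcal J_i$ with minimal $\sigma_j(x)$. If $\rho\le\delta\sigma_j(x)$, the $\delta$-part of cap (b) covers $y$.

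In the remaining case, $\rho\le\sigma_j(y)\le\sigma_j(x)<\rho/\delta$. Some $\alpha$ in (c) then satisfies $|\sigma_j(y)-\alpha\rho|\le\delta\rho/4$. Because $\nu_j^\top\nu_i<0$, we have $\|\nu_j-\alpha\nu_i\|\ge1$. The projection $x'$ of $y$ onto $\{\sigma_j=\alpha\sigma_i\}$ therefore satisfies $\|y-x'\|\le\delta\rho/4\le\rho/8$. It follows that

$$\sigma_m(x')\ge\tfrac78\rho\ge\tfrac12\sigma_i(x')\ge\tfrac14\rho\quad\text{for all }m.$$

Thus $x'\in\mathcal B$ and $\|y-x'\|\le\delta h(x')$, so the $\delta$-part of a cap (c) covers $y$. ■

**Lemma 4:** Let $\mathcal P\subseteq\mathbb R^k$, $k\le n$, be described by at most $d\ge1$ inequalities. Then there are at most $(66n^3d)^{2k}$ tree cells such that the sets $\mathcal C(1)$ cover $\mathcal P$ and all sets $\mathcal C(4)$ lie in $\mathcal P$.

*Proof:* Put $\mu:=1+1/n$ and $\lambda_k:=4\mu^{n-k}\in[4,11]$. We prove the claim with $\mathcal C(\lambda_k)$ in place of $\mathcal C(4)$ by induction on $k$. The case $k=0$ is trivial.

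For $k\ge1$, apply Proposition 3 with $\delta:=1/(11n(n+1))$. By induction, the base $\mathcal B$ of each cap is covered by cells $\mathcal C'(1)$ in $\mathcal E$ with $\mathcal C'(\mu\lambda_k)\subseteq\mathcal B$. We extend each such cell by $e_k:=\nu$. If $h=\infty$, the choice $p(k):=0$ and $\varepsilon_k:=\infty$ covers the cap above $\mathcal C'(1)$, and its enlargement stays in $\mathcal P$.

Otherwise, write $h=\sum_{q=0}^{k-1}c_qz_q$ in the coordinates of $\mathcal C'$. Here $c_0=h(o)\ge0$ and $|c_q|\le1$ for $q\ge1$. For each $q\in\{0,\dots,k-1\}$, we form one extension with

$$p(k):=q,\qquad\varepsilon_k:=n\delta\,(c_q)_+.$$

Condition (10) holds since $n\delta\le1/(2n)$. The extensions cover the $\delta$-part above $\mathcal C'(1)$, because $\delta h\le n\delta\max_q(c_q)_+z_q$ there.

It remains to show that their enlargements lie in $\mathcal P$. Take a point of $\mathcal C'(\lambda_k)$ and multiply all coordinates $z_q$ with $c_q<0$ by $\mu$. The new point lies in $\mathcal C'(\mu\lambda_k)\subseteq\mathcal B$, where $h\ge0$. Hence $\mu\sum_q(-c_q)_+z_q\le\sum_q(c_q)_+z_q$, which gives

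$$h\ge\frac1{n+1}\sum_q(c_q)_+z_q\quad\text{on }\mathcal C'(\lambda_k).$$

On an enlarged extension $\mathcal C(\lambda_k)$, we therefore have

$$z_k\le11n\delta\,(c_q)_+z_q\le11n(n+1)\delta\,h=h.$$

By (12), $\mathcal C(\lambda_k)\subseteq\mathcal P$. Finally, the induction step multiplies the number of cells by at most $9nd^2/\delta^2=1089\,n^3(n+1)^2d^2\le(66n^3d)^2$. ■

## IV. REPRESENTATION BY ICNNS AND ITS LIMITS

### A. EXACT REPRESENTATION

Combining Lemmas 1, 2, and 4 gives the main result.

**Theorem 5:** Every convex PWQ function of the form (1) is represented exactly on $\Omega$ by an ICNN

$$\Phi(x)=\max_{1\le m\le M}\Phi_m(x),\qquad M\le\sum_{i=1}^s\big(66\,n^3d^{(i)}\big)^{2n},\tag{13}$$

where each $\Phi_m$ is an ICNN with at most $n$ neurons of the types (2) and (3). In particular, $\Phi$ has depth at most $n+1$, curved depth at most $n$, and at most $nM+1$ neurons.

*Proof:* Fix a region, omit the index $i$, and let $k$ be the rank of $L$. If $k=0$, the corresponding term of (9) is affine. Otherwise, we first show that $L\mathcal R$ is a union of at most $d^{n-k}$ polyhedra in $\mathbb R^k$ with $d$ inequalities each.

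Let $\mathcal A$ be an affine subspace with $L\mathcal A=\mathbb R^k$ and $\dim\mathcal A>k$. Choose a direction $w\ne0$ of $\mathcal A$ with $Lw=0$. If some inequalities of $\mathcal R$ vary along $w$, each point of $\mathcal R\cap\mathcal A$ can be moved along $\pm w$ within $\mathcal R$ until one of them is active. If none varies, all points can be moved to one fixed hyperplane transversal to $w$. Thus $L(\mathcal R\cap\mathcal A)$ is a union of at most $d$ sets $L(\mathcal R\cap\mathcal A')$, where $\mathcal A'$ is a hyperplane of $\mathcal A$ with $L\mathcal A'=\mathbb R^k$. After $n-k$ such steps, starting from $\mathbb R^n$, the map $L$ is bijective on each subspace. This proves the claim.

Apply Lemma 4 to each of these polyhedra and Lemma 2 to each tree cell. This expresses $L\mathcal R$ as the union of at most $d^{n-k}(66n^3d)^{2k}\le(66n^3d)^{2n}$ sets $\mathcal S$. For each of them, $lx+c+H_{\mathcal S}(Lx)$ is an ICNN with $k$ neurons. Now (6) and (9) give (13). ■

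*Remark 1:* The bound (13) refers to the given partition and does not depend on its angles or on the conditioning of the matrices $Q^{(i)}$. It is linear in $s$ for fixed $n$ and bounded $d^{(i)}$. The constants are not optimized, and Section V gives an example that needs far fewer neurons.

**Corollary 6:** Let $N\ge2$ and let $\mathcal F_{N-1}$ have non-empty interior. Then there is an ICNN of the form (13) for which (8) returns the optimal first input of (7) for all $x\in\mathcal F_N$. For every admissible choice of its weights and parameters, (8) can be written as a second-order cone program.

*Proof:* The first claim follows from Theorem 5 for $V_{N-1}$ and the principle of optimality. For the second, monotonicity allows us to replace each neuron by a variable that is bounded below by its activation. We have

$$\operatorname{hub}_\tau(a)=\min\{v^2+2\tau w\mid v+w\ge a,\ w\ge0\},$$

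where $w$ is omitted if $\tau=\infty$. Moreover, $\operatorname{arc}_0(a,b)=a$. For $\tau>0$ and $\theta:=\frac12\arctan\tau$, the function (3) is the support function of the unit disc intersected with $\{y\mid y_1\cos\theta+y_2\sin\theta\ge\cos\theta\}$. Lagrange duality gives

$$\operatorname{arc}_\tau(a,b)=\min_{w\ge0}\ \|(a+w\cos\theta,\ b+w\sin\theta)\|-w\cos\theta.$$

All these bounds are second-order cone representable. ■

### B. SCALAR ACTIVATIONS DO NOT SUFFICE

Both converse results use the same function. Consider the cone $\mathcal K:=\{y\in\mathbb R^n\mid y_1\ge\dots\ge y_n\ge0\}$ and its polar

$$\mathcal K^\circ=\{x\mid x_1+\dots+x_k\le0\text{ for }k=1,\dots,n\}.$$

We define

$$W_n(x):=H_{\mathcal K}(x)=\min\{\|u\|^2\mid x+u\in\mathcal K^\circ\},\tag{14}$$

where the equality follows from $\|x\|^2=\operatorname{dist}(x,\mathcal K)^2+\operatorname{dist}(x,\mathcal K^\circ)^2$. This is the OVF (7) for $N=1$, $A=B=R=I$, $P=Q=0$, $\mathcal X=\mathcal U=\mathbb R^n$, and $\mathcal T=\mathcal K^\circ$. It is positively homogeneous of degree two, vanishes on $\mathcal K^\circ$, and equals $\|x\|^2$ on $\mathcal K$. With the arc activation, two neurons give $W_2(x)=\operatorname{hub}_\infty(\operatorname{arc}_1(x_1,x_2))$.

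**Theorem 7:** Let $n\ge2$. No ICNN consisting of maxout neurons and neurons with scalar activations agrees with $W_n$ on a neighbourhood of the origin. The scalar activations may be arbitrary convex nondecreasing functions.

*Proof:* Setting $x_3=\dots=x_n=0$ reduces the claim to $n=2$. We take $x_1$ and $x_1+x_2$ as new coordinates and call the transformed function $W$. It vanishes on the quadrant $\{x\le0\}$ and equals $x_1^2+(x_2-x_1)^2$ on an open set. Assume that an ICNN as in the theorem agrees with $W$ near $0$.

*Step 1: A local normal form.* Let $\Gamma$ be the set of convex functions $\gamma:\mathbb R\to\mathbb R$ that vanish on $(-\infty,0]$ and satisfy $\gamma(t)=o(t)$ as $t\to0$. Let $\mathbb G$ be the smallest class of functions on $\mathbb R^2$ that contains $0$, is closed under nonnegative combinations, and contains

$$\gamma(u^\top x+r(x))\ \text{ for all }u,\qquad\gamma(u^\top x-r(x))\ \text{ for all }u\ne0$$

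whenever $r\in\mathbb G$ and $\gamma\in\Gamma$. All members of $\mathbb G$ are nonnegative and $o(\|x\|)$.

We claim that every neuron and preactivation $f$ is, near $0$, a finite maximum of functions $f(0)+u^\top x+r(x)$ with $r\in\mathbb G$. Nonnegative combinations preserve this form. So do maxout neurons, once the channels that are inactive at $0$ are dropped. A scalar activation $g$ commutes with maxima. If $0\le g_-\le g_+$ are its one-sided derivatives at $t_0=f(0)$, then

$$g(t_0+t)=g(t_0)+\max\{g_+t+\gamma_1(t),\ g_-t+\gamma_2(-t)\},$$

where $\gamma_1,\gamma_2\in\Gamma$ are the remainders of the two one-sided linearizations. We substitute $t=u^\top x+r(x)$ and note that $\gamma_2(-t)=0$ if $u=0$. This proves the claim.

Since $W=O(\|x\|^2)$, all linear terms in the output vanish. Hence $W=\max_jr_j$ near $0$, with finitely many $r_j\in\mathbb G$. Each $r_j$ vanishes on $\{x\le0\}$ near $0$.

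*Step 2: Supermodular substitutes.* A function $S$ is *supermodular* if $S(a',b')-S(a',b)\ge S(a,b')-S(a,b)$ whenever $a'\ge a$ and $b'\ge b$. If $S$ is nondecreasing and supermodular, so is $\gamma\circ S$ for $\gamma\in\Gamma$. This is because the increment of $\gamma$ over an interval grows with its left endpoint and with its length.

Let $r\in\mathbb G$ vanish on $\{x\le0\}$ near $0$. We claim that there is a nonnegative, convex, nondecreasing, and supermodular function $\tilde r$ such that, for each $x$ and each $\eta>0$,

$$r(\rho(x-\eta\mathbf 1))\le\tilde r(\rho x)\le r(\rho(x+\eta\mathbf 1))\tag{15}$$

for all sufficiently small $\rho>0$.

We use induction on the construction of $r$. Combinations are treated term by term, since all terms are nonnegative. Let $r=\gamma(u^\top x\pm r^*(x))$. If $\gamma$ vanishes near $0$, take $\tilde r=0$. Otherwise $\gamma>0$ on $(0,\infty)$, so $u^\top x\pm r^*(x)\le0$ for all small $x\le0$. There are two cases.

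- If $u\ne0$, this forces $u\ge0$ and thus $u^\top\mathbf 1>0$. Since $r^*=o(\|x\|)$, the function $\tilde r:=\gamma(u^\top x)$ satisfies (15).
- If $u=0$, the sign is $+$, so $r^*$ vanishes for small $x\le0$. We take $\tilde r:=\gamma\circ\tilde r^*$.

*Step 3: Passing to the limit.* By (15) and the homogeneity of $W$,

$$W(x-\eta\mathbf 1)\le\max_j\rho^{-2}\tilde r_j(\rho x)\le W(x+\eta\mathbf 1)$$

for small $\rho$. A pointwise bounded sequence of finite convex functions has a subsequence that converges locally uniformly [18, Thm. 10.9]. Along a common sequence $\rho\to0$, the functions $\rho^{-2}\tilde r_j(\rho\,\cdot)$ thus converge to continuous supermodular functions $S_j$ with $\max_jS_j=W$.

The finitely many closed sets $\{S_j=W\}$ cover the plane. Hence some $S_j$ equals $x_1^2+(x_2-x_1)^2$ on an open set. Its mixed derivative there is $-2$, which contradicts supermodularity. ■

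Every convex quadratic form is a sum of terms $(u^\top x)_+^2$. Theorem 7 therefore remains valid if convex quadratic functions are supplied as additional inputs with nonnegative weights.

### C. A LOWER BOUND ON THE DEPTH

We now study second-order expansions, a standard tool of variational analysis [19, Ch. 13]. Let $\mathbb H_k$ be the class of ICNNs without biases that consist of maxout and arc neurons and have curved depth at most $k$. Its members are sublinear, and those of $\mathbb H_0$ are finite maxima of linear functions.

Let $\mathbb T_k$ be the class generated from the functions $h_+^2$, $h\in\mathbb H_k$, by nonnegative combinations, finite maxima and, *only if $k\ge1$*, arc activations. Its members are nonnegative and positively homogeneous of degree two. We have $\mathbb T_k\subseteq\mathbb T_{k+1}$.

We say that a convex function $f$ has *type $k$ at $\bar x$* if it is not differentiable at $\bar x$, or if

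$$f(\bar x+\xi)=f(\bar x)+\nabla f(\bar x)^\top\xi+T(\xi)+o(\|\xi\|^2)$$

with a *second-order term* $T\in\mathbb T_k$. The next lemma is proved in the appendix.

**Lemma 8:** Let $k\ge0$.

(i) Type $k$ at $\bar x$ is preserved by nonnegative combinations and finite maxima. It is also preserved by $\operatorname{arc}_\tau(f_1,f_2)$ if $f_2(\bar x)>0$.

(ii) An ICNN with maxout, arc, and piecewise smooth scalar activations has type $k$ at every point if its curved depth is at most $k+1$. Without arc neurons, it has type $0$ at every point, whatever its depth.

The class $\mathbb T_0$ obeys a simple inequality.

**Lemma 9:** Let $T\in\mathbb T_0$ agree with a quadratic form $\xi^\top Y\xi$ on a non-empty open set. Then

$$\xi^\top Y\xi\le T(\xi)+T(-\xi)\quad\text{for all }\xi.\tag{16}$$

*Proof:* Since sums distribute over maxima, $T$ is a finite maximum of functions $S(\xi)=\sum_m(u_m^\top\xi)_+^2$. On a smaller open set, $T$ equals one such $S$ and the signs of all $u_m^\top\xi$ are constant. Hence $\xi^\top Y\xi$ is identically a sum of some of the terms $(u_m^\top\xi)^2$. This sum is at most $S(\xi)+S(-\xi)\le T(\xi)+T(-\xi)$. ■

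**Theorem 10:** Let $n\ge2$. Every ICNN with maxout, arc, and piecewise smooth scalar activations that agrees with $W_n$ on a neighbourhood of the origin has curved depth at least $n$. For these activations, the curved depth in Theorem 5 is therefore optimal.

*Proof:* We first show that, for $m\ge2$ and $k\ge1$,

$$W_m\in\mathbb T_k\quad\Longrightarrow\quad W_{m-1}\in\mathbb T_{k-1}.\tag{17}$$

Write $W_m$ as an expression whose leaves are functions $h_+^2$ with $h\in\mathbb H_k$. We may assume that all coefficients and arc parameters above the leaves are positive. On nonnegative arguments, each of these operations vanishes only if all its arguments do. Hence every leaf satisfies $h\le0$ on $\mathcal K^\circ$, so $h$ is the support function of a subset of $\mathcal K$.

Let $\bar x:=(1,0,\dots,0)^\top$. Every nonzero $y\in\mathcal K$ has $y_1>0$. Thus either $h\equiv0$ or $h(\bar x)>0$. Subexpressions that vanish identically can be removed, because $\operatorname{arc}_\tau(T,0)$ and $\operatorname{arc}_\tau(0,T)$ are positive multiples of $T\ge0$. Afterwards, all subexpressions are positive at $\bar x$.

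By Lemma 8(ii), each $h$ has type $k-1$ at $\bar x$. Since $h(\bar x)>0$, the leaf $h_+^2$ is differentiable at $\bar x$ only if $h$ is. In that case, let $T_h$ be the second-order term of $h$. The leaf then has the second-order term

$$2h(\bar x)T_h(\xi)+(\nabla h(\bar x)^\top\xi)^2\in\mathbb T_{k-1}.$$

So every leaf has type $k-1$ at $\bar x$, and by Lemma 8(i) so does $W_m$.

Near $\bar x$, the constraint $y_1\ge y_2$ is inactive in the maximization that defines $H_{\mathcal K}$. Therefore

$$W_m(\bar x+\xi)=(1+\xi_1)^2+W_{m-1}(\xi_2,\dots,\xi_m)$$

for small $\xi$. Thus $W_m$ is differentiable at $\bar x$, and $\xi_1^2+W_{m-1}(\xi_2,\dots,\xi_m)$ lies in $\mathbb T_{k-1}$. Setting $\xi_1=0$ proves (17).

Now assume that an ICNN as in the theorem has curved depth at most $n-1$. The function $W_n$ is differentiable at $0$ and is its own second-order term there. By Lemma 8(ii), $W_n\in\mathbb T_{n-2}$. Applying (17) $n-2$ times gives $W_2\in\mathbb T_0$. However, $W_2(\xi)=\|\xi\|^2$ on $\mathcal K$, while

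$$W_2(0,1)+W_2(0,-1)=\tfrac12+0<1.$$

This contradicts (16). ■

## V. EXAMPLE

The function (14) has zero state weights. For piecewise smooth activations, the obstruction also occurs with positive definite weights. Consider the double integrator with

$$A=\begin{pmatrix}1&1\\0&1\end{pmatrix},\quad B=\begin{pmatrix}0.5\\1\end{pmatrix},\quad Q=I,\quad R=0.1,\quad N=2,\quad\mathcal U=[-1,1],$$

as in the first example of [4, Table 1]. We choose $P=I$ and allow any polyhedra $\mathcal X$ and $\mathcal T$ that contain $[-3,3]\times[-2,2]$. In terms of $u=(u(0),u(1))^\top$, the cost is

$$J(x,u)=x^\top Yx+2u^\top Fx+u^\top Gu$$

with

$$Y=\begin{pmatrix}3&3\\3&8\end{pmatrix},\quad F=\begin{pmatrix}2&5.5\\0.5&2\end{pmatrix},\quad G=\begin{pmatrix}4.6&1.75\\1.75&1.35\end{pmatrix}.$$

### A. FAILURE OF STANDARD ICNNS

**Proposition 11:** No ICNN with maxout and piecewise smooth scalar activations agrees with this OVF on a neighbourhood of $\bar x=(-2.8,\,0.5)^\top$.

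*Proof:* The input $\bar u=(1,-1)^\top$ satisfies $F\bar x+G\bar u=0$, so it is the unconstrained minimizer at $\bar x$. The predicted states are $(-1.8,\,1.5)^\top$ and $(-0.8,\,0.5)^\top$, so no state constraint is active. For small $\xi$, the value $V_2(\bar x+\xi)$ is therefore an affine function of $\xi$ plus

$$T(\xi):=\min\{J(\xi,w)\mid w_1\le0\le w_2\}.$$

Thus $V_2$ is differentiable at $\bar x$ with second-order term $T$. If the ICNN existed, Lemma 8(ii) would give $T\in\mathbb T_0$.

On the set $(F\xi)_1<0<(F\xi)_2$, the minimizer is $w=0$, so $T(\xi)=\xi^\top Y\xi$. This set is open, and it is non-empty because $F$ is invertible. For $\xi=(0,1)^\top$, however,

$$T(\xi)+T(-\xi)\le J\big(\xi,(-1,0)^\top\big)+J\big(-\xi,(0,1)^\top\big)=1.6+5.35<8=\xi^\top Y\xi.$$

This contradicts (16). ■

*Remark 2:* The convex NN of [2] is a convex quadratic form plus a nonnegative combination of squared relus. By Proposition 11, it cannot represent this OVF, which confirms the doubt raised in [4]. Adding Euclidean norms of affine maps to the output, as in [9], does not help. If the sum is differentiable at $\bar x$, each norm is smooth there and only adds a convex quadratic form to $T$.

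### B. EXACT REPRESENTATION WITH ARC NEURONS

Let $\mathcal X=\mathcal T=\mathbb R^2$. Completing the square gives

$$V_2(x)=x^\top(Y-F^\top G^{-1}F)x+\operatorname{dist}(v,\mathcal P)^2$$

with $v:=-G^{-1/2}Fx$ and the parallelogram $\mathcal P:=G^{1/2}[-1,1]^2$. The distance is the positive part of the maximum of $w^\top(v-c)$ over all vertices $c$ of $\mathcal P$ and all unit vectors $w$ in the normal cone at $c$.

Two of the normal cones are acute and two are obtuse. Bisecting the latter yields six acute sectors. Suppose such a sector starts at the unit vector $e$ and opens by the angle $\theta$ towards the orthogonal unit vector $e^\perp$. The maximum over this sector is

$$\operatorname{arc}_{\tan\theta}\big(e^\top(v-c),\ (e^\perp)^\top(v-c)\big).$$

The squared distance thus takes six arc neurons, one maxout neuron, and one neuron $\operatorname{hub}_\infty$. The quadratic form is convex and takes four more Huber neurons. Hence twelve neurons represent $V_2$ on $\mathbb R^2$.

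## VI. CONCLUSION AND SUMMARY

Exact representation and guaranteed convexity are compatible for all convex PWQ functions with a polyhedral partition, and hence for the OVFs of linear MPC. Theorem 5 achieves both with Huber, arc, and maxout neurons, and the online problem is a second-order cone program for all weights. Theorem 7 shows that no choice of scalar activations can replace the arc activation. Theorem 10 shows that the curved depth $n$ is optimal among ICNNs with maxout, arc, and piecewise smooth scalar activations. These results concern representation. The smallest possible number of neurons and the behaviour of the topology in training remain open.

## APPENDIX

*Proof of Lemma 8:* We use two facts about finite convex functions. Both hold because differentiability means that the subdifferential is a single point.

(F1) If a combination with positive weights is differentiable at $\bar x$, so is each term.

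(F2) If $f_1\le f$, $f_1(\bar x)=f(\bar x)$, and $f$ is differentiable at $\bar x$, then $f_1$ is differentiable there with the same gradient.

In each case below, we may assume that the composite function $f$ is differentiable at $\bar x$. We denote the second-order terms of $f$ and $f_j$ by $T$ and $T_j$. Since $\operatorname{arc}_0(a,b)=a$, we may assume $\tau>0$.

(i) Combinations are handled by (F1). For a maximum, (F2) gives $T=\max_jT_j$, taken over the channels that are active at $\bar x$.

Let $f=\operatorname{arc}_\tau(f_1,f_2)$ and $(a,b):=(f_1(\bar x),f_2(\bar x))$. Outside the closed sector $0\le b\le\tau a$, formula (4) is locally a maximum of two nonnegative combinations, which we have just treated. At a point of the sector with $\rho:=\sqrt{a^2+b^2}>0$, formula (4) gives

$$\operatorname{arc}_\tau(a+\alpha,b+\beta)=\rho+\frac{a\alpha+b\beta}{\rho}+\frac{\chi(a\beta-b\alpha)}{2\rho^3}+o(\alpha^2+\beta^2).\tag{18}$$

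Here $\chi(t)=t_+^2$ if $b=0$, $\chi(t)=(-t)_+^2$ if $b=\tau a$, and $\chi(t)=t^2$ otherwise. If $b>0$, both slopes in (18) are positive. Applying (F1) to the directional derivatives shows that $f_1$ and $f_2$ are differentiable at $\bar x$. Then

$$T(\xi)=\frac{aT_1(\xi)+bT_2(\xi)}{\rho}+\frac{\chi\big((a\nabla f_2(\bar x)-b\nabla f_1(\bar x))^\top\xi\big)}{2\rho^3},$$

which lies in $\mathbb T_k$.

(ii) If there are no arc neurons, put $k=0$. The directional derivative of a maxout or scalar activation is a finite maximum of linear functions with nonnegative slopes. The same holds for $\operatorname{arc}_\tau$, except at the origin, where it is its own directional derivative. By the chain rule, every preactivation $f_j$ of an arc or scalar neuron therefore satisfies $h_j:=f_j'(\bar x;\cdot)\in\mathbb H_k$. Moreover, $f_j(\bar x+\xi)=f_j(\bar x)+h_j(\xi)+o(\|\xi\|)$.

We show by induction that every neuron has type $k$. In view of the proof of (i), three cases remain.

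*Arc neuron with $a>0$ and $b=0$.* By (18), $f_1$ is differentiable at $\bar x$, and $T=T_1+(h_2)_+^2/(2a)\in\mathbb T_k$.

*Arc neuron with $a=b=0$.* By (F2), each function $(f_1+tf_2)/\sqrt{1+t^2}$ with $t\in[0,\tau]$ has the gradient $\nabla f(\bar x)$ at $\bar x$. By (F1), both $f_1$ and $f_2$ are differentiable there, and

$$\nabla f_1(\bar x)+t\nabla f_2(\bar x)=\sqrt{1+t^2}\,\nabla f(\bar x)\quad\text{for all }t\in[0,\tau].$$

The left-hand side is affine in $t$, so all three gradients vanish. Hence $T=\operatorname{arc}_\tau(T_1,T_2)$, which lies in $\mathbb T_k$ if $k\ge1$. If $k=0$, the preactivations have curved depth zero and are PWA, so $T_1=T_2=T=0$.

*Scalar neuron $f=g\circ f_1$.* Let $g_-\le g_+$ be the one-sided derivatives of $g$ at $f_1(\bar x)$, and let $2\kappa_-,2\kappa_+\ge0$ be its one-sided second derivatives.

If $g_+=0$, then $g$ is constant to the left of this point, and $T=\kappa_+(h_1)_+^2$.

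If $g_+>0$, the sublinear function $g_+h_1$ lies below the linear function $f'(\bar x;\cdot)=\max\{g_-h_1,g_+h_1\}$. Hence $h_1$ is linear, and $f_1$ is differentiable at $\bar x$. If $h_1=0$, then $f_1\ge f_1(\bar x)$ and $T=g_+T_1$. If $h_1\ne0$, then $g_-=g_+$ and

$$T=g_+T_1+\kappa_+(h_1)_+^2+\kappa_-(-h_1)_+^2.$$

In all cases, $T\in\mathbb T_k$. The output then has type $k$ by (i). ■
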